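\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\calls}{\langle\!\!\langle}
\newcommand{\rets}{\rangle\!\!\rangle}
\newcommand{\query}{\mathit{query}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\PC}{\mathsf{PC}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\move}{\mathrel{\triangleright}}

\title{An Elementary Proof of Flattability for the\\
Underapproximations of Bounded Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

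\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ganty, Iosif and Kone\v{c}n\'y: if the
valid paths from each control state of a recursive integer program form a
bounded language, then the non-recursive procedures that compute its
bounded-index underapproximations are flattable. The proof uses no external
result. It rests on the fact that the grammar of a program is unambiguous, so
that boundedness leaves at most one loop at each productive nonterminal. The
bounded expression that flattens the procedures can then be written down
directly. The same fact shows that, for such programs, an index equal to the
number of non-final control states gives the exact summaries.
\end{abstract}

\section{Introduction}

The \emph{summary} of a procedure relates the values it receives to those it
may return. For integer programs without recursion, summaries can often be
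computed by \emph{acceleration}, which replaces a loop by its transitive
closure. The structural condition under which this works is
\emph{flattability}: the paths in some expression $w_1^*\cdots w_d^*$ must
already account for the entire summary.

Ganty, Iosif and Kone\v{c}n\'y~\cite{GIK} brought recursion within reach of
this technique. From a program $\PP$ they build non-recursive procedures
$\query^k$, for $k\geq1$, which simulate the derivations of the grammar of
$\PP$ having at most $k$ nonterminals at a time. Their main result
\cite[Thm.~3]{GIK} states that every $\query^k$ is flattable when $\PP$ is
\emph{bounded}, that is, when its valid paths from each control state lie in
an expression $w_1^*\cdots w_d^*$.

In this paper we prove that theorem, with the same hypothesis and conclusion,
in three steps. First, an execution of $\query^k$ is a walk in a graph whose
vertices are the nonterminals, and its effect depends only on that walk and on
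the last production. Second, by counting words, this graph has at most one
loop at each nonterminal that produces a word. Third, we fix one way of
executing each loop and use it every time. The correctness of the
transformation \cite[Thm.~1]{GIK} and a linear bound on the index needed for
bounded programs are obtained along the way.

\medskip\noindent{\bf Motivating Example.}
Consider a procedure that repeatedly calls a second one, which in turn calls a
third. Let all data constraints be trivial. With $\calls\tau$ and $\tau\rets$
denoting a call and its return, the grammar is
\[
X\to\calls\tau_1\,Y\,\tau_1\rets\,X\mid\tau_2,\qquad
Y\to\calls\tau_3\,U\,\tau_3\rets\,V,\qquad U\to\tau_4,\qquad V\to\tau_5 .
\]
The language of $X$ is
$(\calls\tau_1\calls\tau_3\tau_4\tau_3\rets\tau_5\tau_1\rets)^*\tau_2$, and the
program is bounded. The procedure $\query^3$ may keep working on $X$ while it
hands each occurrence of $Y$ to $\query^2$. The latter may treat $U$ and $V$
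in either order. There are thus at least $2^n$ executions with $n$ iterations,
and the feasible paths of $\query^3$ do not form a bounded language. However,
both orders produce the same word from $Y$, so the caller cannot tell them
apart and one of them can be dropped. We show that, for a bounded program, this
is the only kind of choice that can occur inside a loop.

\medskip\noindent{\bf Related Work.}
The proof in~\cite{GIK} constructs a finite automaton for the depth-first
derivations of index $k$, and takes a product of the grammar with the bounded
expression, enriched with marker letters. It then applies the theorem that a
regular language has a bounded subset with the same Parikh image~\cite{GMM},
and transfers the outcome to $\query^k$ by two results on generalized
sequential machines~\cite{Gin}. The bound on the index is taken from
Luker~\cite{Luker}. The closest later work that we know, by Ganty and
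Iosif~\cite{GI}, also uses the automaton and a product grammar, and obtains
complexity bounds for octagonal programs. None of these constructions or
theorems is needed here. The saving comes from the fact that each transition
has its own alphabet symbol, which is part of the definition of the grammar of
a program \cite[Sec.~3.2]{GIK}. We do not reprove the auxiliary result on
arbitrary visibly pushdown grammars \cite[Prop.~2]{GIK}, nor the complexity
bounds of~\cite{GI}.

The combinatorial ideas we use are classical. That the words pumped at a
nonterminal of a bounded language commute goes back to Ginsburg and
Spanier~\cite{GS64}. For deterministic finite automata this forces unique
cycles~\cite{SYZS}. The counting argument of Lemma~\ref{lem:loop} and the
decomposition at last visits in Section~\ref{sec:proof} can be found, for
finite automata, in \cite[Lemmas~3 and~4]{KRS}. A graph close to our graph of
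moves serves to study the growth of tree automata in \cite[Sec.~2]{GLN}.
Proposition~\ref{prop:index} follows the usual proof that nonexpansive grammars
have finite index~\cite{GS68}. Finally, the arguments for
Lemma~\ref{lem:test} and Theorem~\ref{thm:query} are direct forms of those
behind \cite[Lemmas~4.4 and~4.1]{GIK}. Our contribution is to observe that
these ideas, applied to the executions of $\query^k$ themselves, suffice for
flattability.

\medskip\noindent{\bf Paper organization.}
Sections~\ref{sec:prelim} and~\ref{sec:programs} fix the notation and the
program model. Section~\ref{sec:under} recalls the procedures $\query^k$ and
describes their executions. Section~\ref{sec:complete} proves the main theorem
and draws consequences for summaries, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

For a nonterminal $X$ of a context-free grammar, $L_X$ is the set of terminal
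words derived from $X$. A derivation has \emph{index $k$} if none of its
sentential forms contains more than $k$ occurrences of nonterminals, and
$L_X^{(k)}$ is the set of words of $L_X$ having such a derivation. A derivation
is \emph{depth-first} if it always rewrites one of the most recently created
among the nonterminals present.

A \emph{bounded expression} is a regular expression $w_1^*\cdots w_d^*$, which
we identify with its language. Factors $\varepsilon^*$ are allowed and can be
deleted. Every bounded expression contains $\varepsilon$, and a concatenation
of bounded expressions is again one. A language is \emph{bounded} if it is
contained in a bounded expression. If that expression has $d$ factors, the
language has at most $(\ell+1)^d$ words of length $\ell$, since the exponent of
a non-empty $w_i$ is at most $\ell$.

\section{Integer Recursive Programs}\label{sec:programs}

\subsection{Syntax and semantics}

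We use the model of~\cite{GIK}. A program $\PP$ consists of finitely many
procedures, each with local integer variables, control states and transitions.
A transition is either internal or a call, and calls do not lead to final
states. The grammar of $\PP$ has one nonterminal per non-final control state,
and we write $N$ for their number. Each transition has a name $\tau$ of its own
and contributes one production:
\[
\text{(a) } X\to\tau,\qquad
\text{(b) } X\to\tau\,Z,\qquad
\text{(c) } X\to\calls\tau\,Y\,\tau\rets\,Z .
\]
Types (a) and (b) stand for internal transitions to a final and a non-final
state, respectively. Type (c) stands for a call to the procedure with initial
state $Y$, after which the caller resumes at $Z$. The words of $L_X$ are the
\emph{valid paths} from $X$. Observe that \emph{the first symbol of its
right-hand side determines a production}.

Let $\x$ list all variables of $\PP$. An internal transition carries a
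Presburger relation $\rho_\tau$. A call carries relations $\rho_{\calls\tau}$
and $\rho_{\tau\rets}$, which pass the arguments and the results, and a frame
relation $\phi_\tau$, which preserves those variables of the caller that
receive no result. We view all of them as relations on $\mathbb{Z}^{\x}$,
leaving unconstrained the variables they do not mention. With $\circ$ denoting
composition from left to right, the relation of a valid path is given by
\begin{equation}\label{eq:sem}
\begin{gathered}
\sem{\tau}=\rho_\tau,\qquad \sem{\tau\,w}=\rho_\tau\circ\sem{w},\\
\sem{\calls\tau\,w_1\,\tau\rets\,w_2}=
\bigl((\rho_{\calls\tau}\circ\sem{w_1}\circ\rho_{\tau\rets})\cap\phi_\tau\bigr)
\circ\sem{w_2}.
\end{gathered}
\end{equation}
The \emph{summary} $\sem{\PP}_X$ is the union of the $\sem{w}$ for $w\in L_X$.
The \emph{$k$-index summary} $\sem{\PP}^{(k)}_X$ is their union for
$w\in L_X^{(k)}$.\footnote{In~\cite{GIK} the union ranges over the depth-first
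derivations of index $k$. The proof of Theorem~\ref{thm:query} shows that these
produce the same words.}

\subsection{Moves and walks}

A \emph{move} applies a production of type (b) or (c) and, in the second case,
replaces one of the two nonterminals by a word it derives, called the
\emph{side word}. So $X\to\tau Z$ gives the move $X\move\tau Z$, and
$X\to\calls\tau Y\tau\rets Z$ gives the moves
\[
X\move\calls\tau\,w\,\tau\rets\,Z\quad(w\in L_Y)
\qquad\text{and}\qquad
X\move\calls\tau\,Y\,\tau\rets\,w\quad(w\in L_Z).
\]
We regard a move as an edge from $X$ to the one nonterminal on its right. A
\emph{walk} from $X_0$ to $X_n$ is a sequence of $n\geq0$ moves
$X_{i-1}\move u_iX_iv_i$. Its \emph{form} is the sentential form
$u_1\cdots u_nX_nv_n\cdots v_1$.

\begin{lemma}\label{lem:parse}
Two walks from the same nonterminal with the same form are equal.
\end{lemma}
\begin{proof}
Take two parse trees with the same root, in which leaves may be nonterminals,
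and suppose that the frontier of one is a prefix of the frontier of the other.
We show by induction on their size that they are equal. The frontiers have the
same first symbol. If it is a nonterminal, both trees are a single node.
Otherwise it determines the production at both roots, and the induction
hypothesis applies to the subtrees, taken from left to right.

Hence the form of a walk has a single parse tree. The moves are read off the
branch that leads to its only nonterminal leaf.
\end{proof}

\section{Underapproximating the Program Semantics}\label{sec:under}

\subsection{The non-recursive program}

Fig.~\ref{fig:query} recalls the procedure $\query^k$ of
\cite[Algorithm~2]{GIK}, for $k\geq1$. The body of $\query^0$ is
$\kw{assume}\ \kw{false}$, and $\HH^k$ is the non-recursive program
$\langle\query^0,\ldots,\query^k\rangle$. All variables are local and no value
is returned. The tuples $\x_I,\x_J,\x_K,\x_L,\x_O$ are copies of $\x$.
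Nonterminals and transition names are coded by integers, and a subscript $\vt$
selects a relation according to the value of the variable $\vt$. The formula
$\pi_c(\PC,\vt,\vy,\vz)$ has one disjunct $(\PC,\vt,\vy,\vz)=(X,\tau,Y,Z)$ for
each production $X\to\calls\tau Y\tau\rets Z$. Likewise, $\pi_a$ and $\pi_b$
list the productions of types (a) and (b).

\begin{figure}[ht]
\[
\begin{array}{rl}
\multicolumn{2}{l}{\kw{proc}\ \query^k(\mathsf{X},\x_I,\x_O)}\\
& \PC\leftarrow\mathsf{X};\\
\kw{start}: & \kw{goto}\ \kw{a}\ \kw{or}\ \kw{b}\ \kw{or}\ \kw{c};\\[2pt]
\kw{a}: & \kw{havoc}(\vt);\ \kw{assume}\ \pi_a(\PC,\vt);\
  \kw{assume}\ \rho_{\vt}(\x_I,\x_O);\ \kw{return};\\[2pt]
\kw{b}: & \kw{havoc}(\vt,\vy);\ \kw{assume}\ \pi_b(\PC,\vt,\vy);\
  \kw{havoc}(\x_J);\\
& \kw{assume}\ \rho_{\vt}(\x_I,\x_J);\ \x_I\leftarrow\x_J;\
  \PC\leftarrow\vy;\ \kw{goto}\ \kw{start};\\[2pt]
\kw{c}: & \kw{havoc}(\vt,\vy,\vz);\ \kw{assume}\ \pi_c(\PC,\vt,\vy,\vz);\
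  \kw{havoc}(\x_J,\x_K,\x_L);\\
& \kw{assume}\ \rho_{\calls\vt}(\x_I,\x_J);\
  \kw{assume}\ \rho_{\vt\rets}(\x_K,\x_L);\\
& \kw{assume}\ \phi_{\vt}(\x_I,\x_L);\
  \kw{goto}\ \kw{swap}\ \kw{or}\ \kw{call};\\
\kw{swap}: & \mathrm{swap}(\vy,\vz);\ \mathrm{swap}(\x_J,\x_L);\
  \mathrm{swap}(\x_K,\x_O);\\
\kw{call}: & \x_I\leftarrow\x_L;\ \PC\leftarrow\vz;\
  \query^{k-1}(\vy,\x_J,\x_K);\ \kw{goto}\ \kw{start}
\end{array}
\]
\caption{The procedure $\query^k$ of Ganty, Iosif and Kone\v{c}n\'y.}
\label{fig:query}
\end{figure}

Being a program, $\HH^k$ has valid paths and relations of its own, defined as
in Section~\ref{sec:programs}. We \emph{annotate} a path of $\HH^k$ by tagging
each occurrence of a test $\pi_a$, $\pi_b$ or $\pi_c$ with one production of
that type, and we interpret the tagged test as the corresponding disjunct. The
relation of a path is the union of the relations of its annotated versions.

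\subsection{Rounds and runs}

We define two kinds of annotated paths by induction on $k$. There is no
$0$-run. For $k\geq1$, a \emph{$k$-round} is one iteration of the loop of
$\query^k$, from $\kw{start}$ back to $\kw{start}$, of one of the following
shapes:
\begin{itemize}
\item branch $\kw{b}$ with tag $X\to\tau Z$. This round \emph{performs} the
  move $X\move\tau Z$.
\item branch $\kw{c}$ with tag $X\to\calls\tau Y\tau\rets Z$, skipping
  $\kw{swap}$, where the callee follows a $(k-1)$-run from $Y$ with yield $w$.
  It performs $X\move\calls\tau\,w\,\tau\rets\,Z$.
\item branch $\kw{c}$ with such a tag, passing through $\kw{swap}$, where the
  callee follows a $(k-1)$-run from $Z$ with yield $w$. It performs
  $X\move\calls\tau\,Y\,\tau\rets\,w$.
\end{itemize}
A \emph{$k$-run from $X$} consists of the initial assignment, then $k$-rounds
performing a walk from $X$ with some form $uYv$, and then an \emph{exit}, that
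is, branch $\kw{a}$ with a tag $Y\to\tau$. Its \emph{yield} is the word
$u\tau v\in L_X$.

By induction on $k$, every annotated valid path of $\query^k$ with a non-empty
relation is a $k$-run. Indeed, a tagged test succeeds only if $\PC$ is the
left-hand side of its tag, and each iteration puts the target of its move in
$\PC$ and passes the other nonterminal, if any, to the callee.

\begin{lemma}\label{lem:test}
A $k$-run from $X$ with yield $w$ can be executed on the arguments
$(X',\nu_I,\nu_O)$ if and only if $X'=X$ and $(\nu_I,\nu_O)\in\sem{w}$.
\end{lemma}
\begin{proof}
At $\kw{start}$ only $(\PC,\x_I,\x_O)$ matters, as no other variable is read
before it is written. What follows the first round of a run therefore behaves
as a shorter run on these three arguments, and we use induction on the length
of the run, for all $k$ at once. The first tagged test requires $X'=X$.

An exit alone tests $(\nu_I,\nu_O)\in\rho_\tau$. If the first round takes
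branch $\kw{b}$, then $w=\tau w'$. The round picks $\nu_J$ with
$(\nu_I,\nu_J)\in\rho_\tau$, and the rest can be executed if and only if
$(\nu_J,\nu_O)\in\sem{w'}$. If it takes branch $\kw{c}$ with tag
$X\to\calls\tau Y\tau\rets Z$, then $w=\calls\tau\,w_1\,\tau\rets\,w_2$, and
the round picks $\nu_J,\nu_K,\nu_L$ with
\[
(\nu_I,\nu_J)\in\rho_{\calls\tau},\qquad
(\nu_K,\nu_L)\in\rho_{\tau\rets},\qquad
(\nu_I,\nu_L)\in\phi_\tau .
\]
One of the triples $(Y,\nu_J,\nu_K)$ and $(Z,\nu_L,\nu_O)$ goes to the callee,
and the other to the rest of the run. Either way, both can be executed if and
only if $(\nu_J,\nu_K)\in\sem{w_1}$ and $(\nu_L,\nu_O)\in\sem{w_2}$. These are
the three cases of~\eqref{eq:sem}.
\end{proof}

Two $k$-runs are \emph{alike} if they perform the same walk and have the same
exit. They then start from the same nonterminal and have the same yield.

\begin{lemma}\label{lem:alike}
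Two $k$-runs that are alike have the same relation.
\end{lemma}
\begin{proof}
The call in a round returns no value, so it changes no variable of the caller.
By Lemma~\ref{lem:test} it acts as the test $(\x_J,\x_K)\in\sem{w}$, where $w$
is the side word of the move. The move also determines all other statements of
the round and their tag. Hence the relation of a round depends only on the move
it performs.
\end{proof}

The correctness of the transformation follows at once. It is not needed for
flattability, and is used only in Section~\ref{sec:summaries}.

\begin{theorem}[{\cite[Thm.~1]{GIK}}]\label{thm:query}
For $k\geq1$, the call $\query^k(X,\nu_I,\nu_O)$ has a terminating execution if
and only if $(\nu_I,\nu_O)\in\sem{\PP}_X^{(k)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:test}, it is enough to show that the yields of the $k$-runs
from $X$ form the set $L_X^{(k)}$. Applying the tags of a $k$-run in their
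order of occurrence gives a depth-first derivation of its yield. It has index
$k$ because, by induction, each side word is derived with index $k-1$ while one
other nonterminal waits.

For the converse we use induction on the length of a derivation of index $k$.
If it starts with a production of type (a) or (b), use the corresponding exit
or round. Otherwise it splits into two subderivations, possibly interleaved.
Until one of them ends, each contributes a nonterminal to every sentential
form. So the one that ends first has index $k-1$, and the other has index $k$.
Give the first to the callee and the second to the rest of the run.
\end{proof}

\section{Completeness for Bounded Programs}\label{sec:complete}

\begin{definition}[{\cite[Defs.~2 and~3]{GIK}}]
A program is \emph{bounded} if $L_X$ is bounded for all its nonterminals $X$. A
procedure of a non-recursive program is \emph{flattable} if, for some bounded
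regular language $R$, its summary is the union of the relations of its valid
paths that belong to $R$.
\end{definition}

We can now state the main theorem. It makes no assumption on the relations of
$\PP$, and the summary in question relates the initial and final values of all
variables of $\query^k$.

\begin{theorem}[{\cite[Thm.~3]{GIK}}]\label{thm:main}
If $\PP$ is a bounded program, then $\query^k$ is flattable for every
$k\geq1$.
\end{theorem}

\subsection{Bounded languages have unique loops}

A \emph{loop at $X$} is a non-empty walk from $X$ to $X$ that does not visit
$X$ in between. It may visit other nonterminals several times.

\begin{lemma}\label{lem:loop}
If $L_X$ is bounded and non-empty, there is at most one loop at $X$.
\end{lemma}
\begin{proof}
Let $\sigma$ and $\sigma'$ be loops at $X$, with forms $uXv$ and $u'Xv'$. The
walks $\sigma\sigma'$ and $\sigma'\sigma$ have the forms
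\[
uu'\,X\,v'v\qquad\text{and}\qquad u'u\,X\,vv' .
\]
Suppose that these differ, and fix $w\in L_X$. Concatenate $n$ walks, each
equal to $\sigma\sigma'$ or to $\sigma'\sigma$, and substitute $w$ for $X$ in
the resulting form. Each of the $2^n$ sequences of choices gives a word of
$L_X$ of length $|w|+n|uu'vv'|$. These words are distinct. If $uu'\neq u'u$,
the $i$-th choice is shown by the $i$-th block of length $|uu'|$ from the left.
Otherwise $v'v\neq vv'$, and it is shown by the $i$-th block of length $|vv'|$
from the right. For large $n$ this contradicts the polynomial bound of
Section~\ref{sec:prelim}.

The two forms are therefore equal, and $\sigma\sigma'=\sigma'\sigma$ by
Lemma~\ref{lem:parse}. Cutting this walk at its first return to $X$ gives
$\sigma=\sigma'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We construct, by induction on $k$, a bounded expression $\mathbf{b}_k$ such
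that
\begin{equation}\label{eq:claim}
\text{for every $k$-run $r$ there is a $k$-run $r'\in\mathbf{b}_k$ with $r$ and
$r'$ alike.}
\end{equation}
There is no $0$-run, so we take $\mathbf{b}_0=\varepsilon^*$. Let $k\geq1$. For
each nonterminal $X$, fix a sequence $c_X$ of $k$-rounds that performs a loop
at $X$, and let $c_X=\varepsilon$ if there is none. Let $\mathbf{c}$ be the
concatenation of all the $c_X^*$, in any order. Let $\mathbf{f}$ be the
concatenation of the $f^*$, where $f$ ranges over the following finitely many
annotated paths of $\query^k$: the initial assignment $\iota$, the exits, the
rounds through branch $\kw{b}$, and the parts of the rounds through branch
$\kw{c}$ that precede and that follow the run of the callee. We set
\[
\mathbf{b}_k=\mathbf{f}\,
\bigl(\mathbf{c}\;\mathbf{f}\;\mathbf{b}_{k-1}\,\mathbf{f}\bigr)^N .
\]

Let $r$ be a $k$-run from $X_1$. Let $\gamma_1$ be the possibly empty sequence
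of its rounds up to the last visit of its walk to $X_1$, and let $e_1$ be the
round or exit that comes next. If $e_1$ is a round, repeat this from the target
$X_2$ of its move, and so on. We obtain
\begin{equation}\label{eq:dec}
r=\iota\;\gamma_1e_1\;\cdots\;\gamma_me_m ,
\end{equation}
where $\gamma_i$ performs a walk from $X_i$ to $X_i$ and $e_m$ is the exit. The
$X_i$ are distinct, so $m\leq N$. Each $L_{X_i}$ is non-empty, since the part
of $r$ from $e_i$ on yields one of its words.

The walk performed by $\gamma_i$ is a sequence of $n_i\geq0$ loops at $X_i$. By
Lemma~\ref{lem:loop}, each of them is the loop performed by $c_{X_i}$. We
replace $\gamma_i$ by $c_{X_i}^{n_i}\in\mathbf{c}$. If $e_i$ contains a call,
we use the induction hypothesis to replace the run of the callee by one in
$\mathbf{b}_{k-1}$, from the same nonterminal and with the same yield. With or
without a call, $e_i$ now lies in $\mathbf{f}\,\mathbf{b}_{k-1}\mathbf{f}$. No
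move has changed, and neither has the exit. Since the $N-m$ unused factors
contain $\varepsilon$, the new run $r'$ lies in $\mathbf{b}_k$. This
proves~\eqref{eq:claim}.

Let $R$ be the bounded expression obtained from $\mathbf{b}_k$ by erasing the
tags. A pair in the summary of $\query^k$ belongs to the relation of some
$k$-run. By~\eqref{eq:claim} and Lemma~\ref{lem:alike}, it belongs to the
relation of a $k$-run in $\mathbf{b}_k$, and hence to that of a valid path in
$R$. Conversely, the relation of any valid path is contained in the summary. As
$R$ is bounded and regular, $\query^k$ is flattable.\qed

\subsection{Consequences for summaries}\label{sec:summaries}

Lemma~\ref{lem:loop} also provides the bound on the index, for which~\cite{GIK}
relies on~\cite{Luker}.

\begin{proposition}\label{prop:index}
If $\PP$ is bounded, then $L_X=L_X^{(N)}$, and so
$\sem{\PP}_X=\sem{\PP}_X^{(N)}$, for every nonterminal $X$.
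\end{proposition}
\begin{proof}
Let $n(X)\leq N$ be the number of nonterminals reachable from $X$ by a walk,
including $X$. We show by induction on $|w|$ that each $w\in L_X$ has a
derivation of index $n(X)$. This is clear for $w=\tau$. For $w=\tau w'$,
obtained from $X\to\tau Z$, it follows from $n(Z)\leq n(X)$.

Let $w=\calls\tau\,w_1\,\tau\rets\,w_2$ be obtained from
$X\to\calls\tau Y\tau\rets Z$. The side words $w_2$ and $w_1$ give two distinct
moves, to $Y$ and to $Z$, so $n(Y),n(Z)\leq n(X)$. If $X$ were reachable from
both $Y$ and $Z$, shortest walks back to $X$ would extend these moves to two
distinct loops, contrary to Lemma~\ref{lem:loop}. So one of $n(Y),n(Z)$ is less
than $n(X)$. We finish the derivation from that nonterminal first, while the
other waits.
\end{proof}

Flattability is what allows acceleration to compute summaries, provided that
the loops can be accelerated. A relation is \emph{octagonal} if it is a
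conjunction of constraints $\pm x\pm y\leq c$ on current and next values, where
$x$ and $y$ may coincide. In the next corollary, and only there, we use the
result that the transitive closure of an octagonal relation is effectively
Presburger definable~\cite{BIK}.

\begin{corollary}\label{cor:oct}
If $\PP$ is bounded and all its relations are octagonal, then every
$\sem{\PP}_X$ is effectively Presburger definable.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:query} and Proposition~\ref{prop:index}, it suffices to
compute the summary of $\query^k$ for $k=1,\ldots,N$ in turn. Along with it we
compute one $k$-run from each nonterminal that has one. The rounds built on the
chosen $(k-1)$-runs form a finite graph, which links the same pairs of
nonterminals as all $k$-rounds do. Searching this graph gives the $k$-runs and
the $c_X$.

The relation of $c_X$ is an existentially quantified conjunction of octagonal
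constraints, because the tags fix the value of $\vt$. It is thus octagonal: a
variable is eliminated by rounding its constraints $\pm2x\leq c$ and comparing
each lower bound with each upper bound. So the union $C$ of the reflexive and
transitive closures of these relations is effectively Presburger definable. So
is the relation $E$ of one arbitrary round, given the summary of
$\query^{k-1}$. By~\eqref{eq:dec} and the replacement of the $\gamma_i$ made
after it, the summary of $\query^k$ is the composition of the initial
assignment, $(C\cup E)^{2N}$, and the union of the exits.
\end{proof}

The same proof works for any bounded program in which the closures of the
relations of the $c_X$ are effectively Presburger definable. The discussion in
\cite[Sec.~5]{GIK} also admits affine transitions whose matrices have finitely
many powers. For those, the condition has to be put on entire loops rather than
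on single transitions. For instance, a loop made of the two involutions
$(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,3x+y)$, started at $(0,1)$, produces
the exponentially growing values $y=1,3,8,21,\ldots$, which do not form a
Presburger set. This has no bearing on Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}

In a bounded program, each nonterminal that produces a word carries at most one
loop. The procedure $\query^k$ may have several ways of executing that loop,
but they all have the same effect, and keeping one of them flattens it. This
proves the theorem of Ganty, Iosif and Kone\v{c}n\'y from the definitions, with
an explicit bounded expression, and shows that the index $N$ suffices for
bounded programs.

\begin{thebibliography}{99}

\bibitem{BIK}
M.~Bozga, R.~Iosif, and F.~Kone\v{c}n\'y.
Fast acceleration of ultimately periodic relations.
In \emph{CAV 2010}, LNCS 6174. Springer, 2010.

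\bibitem{GLN}
P.~Gallot, N.~Lhote, and L.~T.~D. Nguyen.
The structure of polynomial growth for tree automata/transducers and MSO set
queries. arXiv:2501.10270.

\bibitem{GI}
P.~Ganty and R.~Iosif.
Interprocedural reachability for flat integer programs.
In \emph{FCT 2015}. arXiv:1405.3069.

\bibitem{GIK}
P.~Ganty, R.~Iosif, and F.~Kone\v{c}n\'y.
Underapproximation of procedure summaries for integer programs.
arXiv:1210.4289. Statement numbers refer to the extended version.

\bibitem{GMM}
P.~Ganty, R.~Majumdar, and B.~Monmege.
Bounded underapproximations.
\emph{Formal Methods in System Design}, 40(2), 2012. arXiv:0809.1236.

\bibitem{Gin}
S.~Ginsburg.
\emph{The Mathematical Theory of Context-Free Languages}.
McGraw-Hill, 1966.

\bibitem{GS64}
S.~Ginsburg and E.~H. Spanier.
Bounded ALGOL-like languages.
\emph{Trans. Amer. Math. Soc.}, 113:333--368, 1964.

\bibitem{GS68}
S.~Ginsburg and E.~H. Spanier.
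Derivation-bounded languages.
\emph{J. Comput. System Sci.}, 2, 1968.

\bibitem{KRS}
D.~Krieger, N.~Rampersad, and J.~Shallit.
Finding the growth rate of a regular language in polynomial time.
arXiv:0711.4990.

\bibitem{Luker}
M.~Luker.
A family of languages having only finite-index grammars.
\emph{Information and Control}, 39(1), 1978.

\bibitem{SYZS}
A.~Szilard, S.~Yu, K.~Zhang, and J.~Shallit.
Characterizing regular languages with polynomial densities.
In \emph{MFCS 1992}, LNCS 629, pages 494--503. Springer, 1992.

\end{thebibliography}
\end{document}
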